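# MAST Revisited: Convergence by Plain Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the non-convex convergence theorem for Model-Agnostic Sparsified Training (MAST), due to Demidovich, Malinovsky, Shulgin and Richtárik. Earlier proofs of this theorem and of its analogues for Stochastic Gradient Descent (SGD) allow the expected loss to grow geometrically, and then compensate with weights or a Grönwall estimate. We show that this growth never has to be considered: either the desired bound already holds, or the expected loss falls by a fixed amount at every step. The argument works for every stepsize, covers inexact gradients, and recovers the original theorem with the constant 3 replaced by 2. We also prove the strongly convex theorem directly. Finally, we show that the distributed extension is false with its stated constant and prove a corrected version.

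## 1 Introduction

Training a machine learning model with weights $x$ is usually posed as
$$\min_{x\in\mathbb R^d} f(x). \tag{1}$$
Dropout and sparse training evaluate the loss only at randomly masked weights. To describe them, Demidovich et al. (2025), cited below as DMSR, replace (1) by the MAST problem
$$\min_{x\in\mathbb R^d}\ \big[f_{\mathcal D}(x):=\mathbb E\, f_{\mathbf S}(x)\big],\qquad f_{\mathbf S}(x):=f\big(v+\mathbf S(x-v)\big). \tag{2}$$
Here $v\in\mathbb R^d$ is a fixed model and $\mathbf S\sim\mathcal D$ is a random $d\times d$ matrix, called a **sketch**.

DMSR prove that SGD solves (2). Our main target is their guarantee without convexity, namely their Theorem 3 and its generalization, Theorem 4. In the notation of Sections 2–4, the former reads
$$\min_{0\le t<T}\mathbb E\|\nabla f_{\mathcal D}(x^t)\|^2\le\frac{3\delta^0}{\gamma T}+\gamma D^2\Delta\qquad\text{for }0<\gamma\le\frac1{D\sqrt T}. \tag{3}$$
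We also treat the other two convergence theorems of their main text, Theorems 2 and 5. Their Theorem 1, which compares the minimizers of (1) and (2), is not revisited.

### 1.1 Motivating example

**Bounded noise.** Suppose the stochastic gradients have a uniformly bounded second moment. Each step of SGD then gains an amount proportional to the squared gradient norm and pays a fixed price for the noise. The total net gain cannot exceed the initial gap, and a rate follows at once (cf. Ghadimi & Lan, 2013).

In problem (2) the price increases with the loss. This suggests a feedback loop, in which noise raises the loss and the loss raises the noise. However, the loop cannot start while the gain exceeds the *initial* price. During that time the expected loss decreases, and the price decreases with it. Once the gain fails to exceed the initial price, a small gradient has been found. So the analysis for bounded noise suffices, with the noise bound evaluated at the starting point.

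**Contributions.**

- We prove (3) and its inexact version, under the original assumptions, by a single induction (Lemma 2). It uses no weights and no exponential estimate.
- We prove the strongly convex theorem, with its original constants, without using the strong convexity or the gradient of $f_{\mathcal D}$.
- We derive a distributed guarantee from the same induction and give a counterexample to the one stated by DMSR.

**Paper organization.** Sections 2 and 3 set up the sketches and the objective. Section 4 states the single-node results and compares the proof with earlier ones. Section 5 treats several nodes, and Section 6 concludes. The Appendix contains complete proofs, none of which invokes a result from the cited papers.

## 2 Sketches

By the chain rule,
$$\nabla f_{\mathbf S}(x)=\mathbf S^\top\nabla f\big(v+\mathbf S(x-v)\big). \tag{4}$$

**Assumption 1.** $\mathbb E[\mathbf S]=\mathbf I$, and $\mathbb E[\mathbf S^\top\mathbf S]$ is finite.

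Let $\mu_{\mathcal D}$ and $L_{\mathcal D}$ be the smallest and largest eigenvalues of $\mathbb E[\mathbf S^\top\mathbf S]$. Let $L_{\mathbf S}^{\max}$ be the essential supremum of $\|\mathbf S\|^2$, where $\|\mathbf S\|$ is the operator norm. Then $1\le\mu_{\mathcal D}\le L_{\mathcal D}\le L_{\mathbf S}^{\max}$ and
$$\mu_{\mathcal D}\|h\|^2\le\mathbb E\|\mathbf Sh\|^2\le L_{\mathcal D}\|h\|^2\qquad\forall h\in\mathbb R^d. \tag{5}$$
We take $L_{\mathbf S}^{\max}$ to be finite wherever it has a nonzero coefficient. Otherwise the theorems of DMSR admit no positive stepsize.

**Example 1 (Bernoulli sparsification).** Let $\mathbf S=\mathrm{Diag}(\xi_1,\dots,\xi_d)/p$ with independent Bernoulli($p$) variables $\xi_i$. This models Dropout. It has $\mu_{\mathcal D}=L_{\mathcal D}=1/p$ and $L_{\mathbf S}^{\max}=1/p^2$.

## 3 Problem properties

The assumptions on the loss are those of DMSR.

**Assumption 2.** The function $f$ is differentiable, bounded below by $f^{\inf}\in\mathbb R$, and $L_f$-**smooth** for some $L_f>0$:
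$$f(y+h)\le f(y)+\langle\nabla f(y),h\rangle+\tfrac{L_f}{2}\|h\|^2\qquad\forall y,h\in\mathbb R^d. \tag{6}$$

**Assumption 3** (used only in Theorem 1). The function $f$ is $\mu_f$-**strongly convex** for some $\mu_f>0$:
$$f(y+h)\ge f(y)+\langle\nabla f(y),h\rangle+\tfrac{\mu_f}{2}\|h\|^2\qquad\forall y,h\in\mathbb R^d. \tag{7}$$

We need two standard facts about the sketched losses. DMSR use them too, and we prove them in Appendix A.

**Lemma 1 (Consequences of smoothness).** *Let Assumptions 1 and 2 hold.*

*(i) Almost surely, $\|\nabla f_{\mathbf S}(x)\|^2\le 2L_fL_{\mathbf S}^{\max}\big(f_{\mathbf S}(x)-f^{\inf}\big)$ for all $x$.*

*(ii) The function $f_{\mathcal D}$ is finite, differentiable and $L_fL_{\mathcal D}$-smooth, and $\nabla f_{\mathcal D}=\mathbb E\nabla f_{\mathbf S}$.*

## 4 Individual node setting

Fix $x^0\in\mathbb R^d$, a stepsize $\gamma>0$ and a horizon $T\ge1$. Double Sketched GD is the iteration
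$$x^{t+1}=x^t-\gamma\nabla f_{\mathbf S^t}(x^t), \tag{8}$$
where the sketches $\mathbf S^t\sim\mathcal D$ are independent. Write $f_{\mathcal D}^{\inf}:=\inf f_{\mathcal D}$ and
$$\delta^0:=f_{\mathcal D}(x^0)-f_{\mathcal D}^{\inf},\qquad\Delta:=f_{\mathcal D}^{\inf}-f^{\inf},\qquad D^2:=L_f^2L_{\mathcal D}L_{\mathbf S}^{\max}.$$
Both $\delta^0$ and $\Delta$ are non-negative. All our non-convex bounds are instances of the following lemma.

**Lemma 2 (Only the initial noise level matters).** *Let $F$ be differentiable, $K$-smooth in the sense of (6), and bounded below by $F^{\inf}$. Let $x^{t+1}=x^t-\gamma g^t$, where*
$$\mathbb E[g^t\mid x^t]=\nabla F(x^t),\qquad\mathbb E\big[\|g^t\|^2\mid x^t\big]\le V\big(F(x^t)\big)$$
*for a non-decreasing affine function $V$. Then, for every $\gamma>0$,*
$$\min_{0\le t<T}\mathbb E\|\nabla F(x^t)\|^2\le\frac{F(x^0)-F^{\inf}}{\gamma T}+\frac{\gamma K}{2}\,V\big(F(x^0)\big).$$

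We begin with the strongly convex case, which is Theorem 2 of DMSR.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $x_{\mathcal D}^\star$ minimize $f_{\mathcal D}$. For $\gamma\le1/(L_fL_{\mathbf S}^{\max})$, the iterates (8) satisfy*
$$\mathbb E\|x^T-x_{\mathcal D}^\star\|^2\le(1-\gamma\mu_{\mathcal D}\mu_f)^T\|x^0-x_{\mathcal D}^\star\|^2+\frac{2\gamma L_fL_{\mathbf S}^{\max}}{\mu_{\mathcal D}\mu_f}\,\Delta.$$

The proof expands the squared distance to the minimizer, as in Gower et al. (2019) and DMSR. Our saving here is modest. We work with a fixed sketch and average last, so no separate lemma on the strong convexity of $f_{\mathcal D}$ is needed.

We now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $\gamma>0$, the iterates (8) satisfy*
$$\min_{0\le t<T}\mathbb E\|\nabla f_{\mathcal D}(x^t)\|^2\le\frac{(1+\gamma^2D^2T)\,\delta^0}{\gamma T}+\gamma D^2\Delta. \tag{9}$$
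*In particular, (3) holds, even with 2 in place of 3.*

The appendix of DMSR has a version for general stepsizes, with $(1+\gamma^2D^2)^T$ in place of $1+\gamma^2D^2T$. That version also follows from (9), by Bernoulli's inequality.

**Corollary 1.** *In the setting of Theorem 2, let $\delta^0>0$ and $\varepsilon>0$. If*
$$\gamma=\frac{\varepsilon^2}{2D^2(\delta^0+\Delta)}\qquad\text{and}\qquad T\ge\frac{4D^2\delta^0(\delta^0+\Delta)}{\varepsilon^4},$$
*then $\min_{0\le t<T}\mathbb E\|\nabla f_{\mathcal D}(x^t)\|^2\le\varepsilon^2$.*

Since $\delta^0+\Delta=f_{\mathcal D}(x^0)-f^{\inf}$, this stepsize depends on neither the horizon nor the unknown value $f_{\mathcal D}^{\inf}$.

### 4.1 (Stochastic) inexact gradient

Now let the method use an estimate of the sketched gradient:
$$x^{t+1}=x^t-\gamma g_{\mathbf S^t}(x^t). \tag{10}$$
Following DMSR, we assume that there are constants $A,B,C\ge0$ such that, conditionally on $x$ and $\mathbf S$,
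$$\mathbb E\,g_{\mathbf S}(x)=\nabla f_{\mathbf S}(x),\qquad\mathbb E\|g_{\mathbf S}(x)\|^2\le2A\big(f_{\mathbf S}(x)-f_{\mathbf S}^{\inf}\big)+B\|\nabla f_{\mathbf S}(x)\|^2+C, \tag{11}$$
where $f_{\mathbf S}^{\inf}:=\inf f_{\mathbf S}$. Put $D_{A,B}:=A+BL_fL_{\mathbf S}^{\max}$.

**Theorem 3.** *Let Assumptions 1 and 2 and condition (11) hold. For every $\gamma>0$, the iterates (10) satisfy*
$$\min_{0\le t<T}\mathbb E\|\nabla f_{\mathcal D}(x^t)\|^2\le\frac{(1+\gamma^2L_fL_{\mathcal D}D_{A,B}T)\,\delta^0}{\gamma T}+\frac{\gamma L_fL_{\mathcal D}}{2}\big(C+2D_{A,B}\Delta\big).$$

For $\gamma\le1/\sqrt{L_fL_{\mathcal D}D_{A,B}T}$, the first term is at most $2\delta^0/(\gamma T)$. This gives Theorem 4 of DMSR, again with 2 in place of 3.

### 4.2 Discussion of related works

**Earlier proofs.** The one-step smoothness inequality is common to all analyses, including ours. It has the form
$$\delta^{t+1}\le(1+a)\delta^t-\gamma r^t+c,$$
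where $\delta^t$ is the expected gap, $r^t$ is the expected squared gradient norm, and $a,c\ge0$. The proofs differ in what they do next.

Lei et al. (2019) make two passes. They first drop $r^t$ and bound the expected loss by an exponential estimate. They then substitute that bound into the recursion and sum.

Khaled & Richtárik (2020), who introduced conditions of type (11), use weights. The most compact form of their argument that we know is Lemma 6 of Mishchenko et al. (2020). One multiplies by $(1+a)^{-(t+1)}$, telescopes, and bounds the total weight from below, obtaining
$$\min_{t<T}r^t\le\frac{(1+a)^T\delta^0}{\gamma T}+\frac c\gamma.$$
One then restricts the stepsize and estimates $(1+a)^T\le e^{aT}\le3$. DMSR follow this route, and Dutta et al. (2023) unroll the recursion with the same geometric factors.

Each of these proofs tracks how far the loss might rise. The proof of Lemma 2 omits all of that work, because in the only case that needs an argument the expected loss does not rise.

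**Origin of the idea.** Counting the decrease forced by large gradients is classical for deterministic methods (Nesterov, 2004). Keeping the loss bounded so that loss-dependent constants stay bounded is also known. For example, Li et al. (2023) do so under generalized smoothness, using stopping times for SGD. We apply these ideas to the deterministic sequence of *expected* losses, where no stopping time is required. We are not aware of an earlier proof of this kind under condition (11).

**Scope.** The contribution is the proof, and the better constant is a by-product. Summing the geometric weights exactly would give the factor $aT/(1-(1+a)^{-T})\le1+aT$, so the older route can reach (9) with some further computation. That route also bounds a weighted average of the $r^t$. Lemma 2 bounds their minimum, which is what the theorems of DMSR assert.

## 5 Distributed setting

Suppose node $i\in\{1,\dots,M\}$ has its own loss $f_i$ and sketch distribution $\mathcal D_i$. With $f_{i,\mathbf S_i}(x):=f_i(v+\mathbf S_i(x-v))$, the objective and the method are
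$$f_{\mathcal D}(x):=\frac1M\sum_{i=1}^M\mathbb E f_{i,\mathbf S_i}(x),\qquad x^{t+1}=x^t-\frac\gamma M\sum_{i=1}^M\nabla f_{i,\mathbf S_i^t}(x^t). \tag{12}$$
The sketches $\mathbf S_i^t\sim\mathcal D_i$ are drawn afresh in each round and may be dependent across nodes. Define $\delta^0$ as before, and set
$$\Delta:=f_{\mathcal D}^{\inf}-\frac1M\sum_if_i^{\inf},\qquad K_i:=L_{f_i}L_{\mathcal D_i},\qquad\ell_i:=L_{f_i}L_{\mathbf S_i}^{\max},$$
$$\bar K:=\frac1M\sum_iK_i,\qquad\bar D:=\bar K\max_i\ell_i.$$

**Theorem 4.** *Let every pair $(\mathbf S_i,f_i)$ satisfy Assumptions 1 and 2. For every $\gamma>0$, the iterates (12) satisfy*
$$\min_{0\le t<T}\mathbb E\|\nabla f_{\mathcal D}(x^t)\|^2\le\frac{(1+\gamma^2\bar DT)\,\delta^0}{\gamma T}+\gamma\bar D\Delta.$$

### 5.1 Discussion of related works

Theorem 5 of DMSR uses the constant $D_{\max}:=\max_iK_i\ell_i$. It asserts that, for $\gamma\le1/\sqrt{D_{\max}T}$,
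$$\min_{0\le t<T}\mathbb E\|\nabla f_{\mathcal D}(x^t)\|^2\le\frac{3\delta^0}{\gamma T}+\gamma D_{\max}\Delta. \tag{13}$$
Our Theorem 4 implies (13) whenever $\bar D\le D_{\max}$. This holds, for instance, if all nodes share one sketch distribution, since one node then maximizes both $K_i$ and $\ell_i$. In general, (13) is false.

**Proposition 1.** *For every integer $R\ge2$ there is an instance of (12) with $d=1$, $M=2$, quadratic losses, Bernoulli sketches and $\gamma=1/\sqrt{D_{\max}T}$, in which the left side of (13) is at least $(R-1)/16$ and the right side is less than $7/16$.*

Thus (13) fails for $R\ge8$, and no absolute constant factor repairs it. The proof in DMSR applies smoothness to each $f_i$ as though the iterate moved along that node's own gradient, whereas it moves along the average. The noise of one node therefore meets the curvature of another, an effect that $\bar D$ includes and $D_{\max}$ misses.

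## 6 Conclusions and future work

The non-convex guarantees for MAST follow from two elementary consequences of smoothness and one induction on the expected loss. Lemma 2 does not involve sketches, so it may shorten other analyses that rely on geometric weights. It does require the loss to control the noise. We do not know whether an equally short argument exists when the noise grows with the distance from the starting point, a setting recently analyzed by Wu (2026).

---

# Appendix

Sections A and B.1 together contain the entire proof of the main theorem.

## A Auxiliary facts about $f_{\mathcal D}$ and $f_{\mathbf S}$

**Proof of Lemma 1.** (i) Take $h=-\nabla f(y)/L_f$ in (6). The left side is at least $f^{\inf}$, so
$$\|\nabla f(y)\|^2\le2L_f\big(f(y)-f^{\inf}\big). \tag{14}$$
Now put $y=v+\mathbf S(x-v)$, and use (4) with $\|\mathbf S^\top\|^2\le L_{\mathbf S}^{\max}$.

(ii) By Assumption 2, $|f|$ grows at most quadratically. By (14), $\|\nabla f\|$ then grows at most linearly. So, for $x$ in a bounded set, $|f_{\mathbf S}(x)|$ and $\|\nabla f_{\mathbf S}(x)\|$ are at most a constant multiple of $1+\|\mathbf S\|^2$, which is integrable by Assumption 1. Hence $f_{\mathcal D}$ is finite, and dominated convergence lets us differentiate under the expectation.

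Inequality (6) at $y=v+\mathbf S(x-v)$ with increment $\mathbf Sh$ reads
$$f_{\mathbf S}(x+h)\le f_{\mathbf S}(x)+\langle\nabla f_{\mathbf S}(x),h\rangle+\tfrac{L_f}2\|\mathbf Sh\|^2.$$
Take expectations and use (5). ∎

## B Double sketched GD

### B.1 Nonconvex analysis: proof of Theorem 2

**Proof of Lemma 2.** Put $F_t:=\mathbb EF(x^t)$ and
$$\eta:=\min_{0\le t<T}\mathbb E\|\nabla F(x^t)\|^2-\frac{\gamma K}2V(F_0).$$
We must show that $\gamma T\eta\le F_0-F^{\inf}$, so we may assume $\eta>0$.

Let $t<T$ and suppose $F_t\le F_0$, as is the case for $t=0$. Apply smoothness with $h=-\gamma g^t$ and take expectations. Since $V$ is affine and non-decreasing,
$$F_{t+1}\le F_t-\gamma\,\mathbb E\|\nabla F(x^t)\|^2+\frac{\gamma^2K}2V(F_t)\le F_t-\gamma\eta. \tag{15}$$
All terms are finite, because $\mathbb E\|\nabla F(x^t)\|^2\le\mathbb E\|g^t\|^2\le V(F_t)$.

In particular $F_{t+1}\le F_0$. By induction, (15) holds for all $t<T$, and so $F^{\inf}\le F_T\le F_0-\gamma T\eta$. ∎

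**Proof of Theorem 2.** By Lemma 1 and the independence of $\mathbf S^t$ and $x^t$, Lemma 2 applies with
$$F=f_{\mathcal D},\qquad F^{\inf}=f_{\mathcal D}^{\inf},\qquad K=L_fL_{\mathcal D},\qquad V(u)=2L_fL_{\mathbf S}^{\max}(u-f^{\inf}).$$
It gives the bound
$$\frac{\delta^0}{\gamma T}+\gamma D^2(\delta^0+\Delta), \tag{16}$$
which equals the right side of (9). If $\gamma\le1/(D\sqrt T)$, then $1+\gamma^2D^2T\le2$, and (3) follows. ∎

**Proof of Corollary 1.** Each of the two terms in (16) is at most $\varepsilon^2/2$. ∎

### B.2 Strongly convex analysis: proof of Theorem 1

Write $z=x_{\mathcal D}^\star$ and $\theta=\gamma L_fL_{\mathbf S}^{\max}\le1$. Fix $x$ and $\mathbf S$, and let $x^+=x-\gamma\nabla f_{\mathbf S}(x)$. Inequality (7) at $y=v+\mathbf S(x-v)$ with increment $\mathbf S(z-x)$ gives
$$\langle\nabla f_{\mathbf S}(x),z-x\rangle\le f_{\mathbf S}(z)-f_{\mathbf S}(x)-\tfrac{\mu_f}2\|\mathbf S(x-z)\|^2.$$
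Expand $\|x^+-z\|^2$, and use this inequality together with Lemma 1(i):
$$\|x^+-z\|^2\le\|x-z\|^2-\gamma\mu_f\|\mathbf S(x-z)\|^2+2\gamma\Big[f_{\mathbf S}(z)-f_{\mathbf S}(x)+\theta\big(f_{\mathbf S}(x)-f^{\inf}\big)\Big].$$
The bracket has mean $\theta\Delta-(1-\theta)\big(f_{\mathcal D}(x)-f_{\mathcal D}^{\inf}\big)\le\theta\Delta$. With $\rho=\gamma\mu_{\mathcal D}\mu_f$, inequality (5) therefore yields
$$\mathbb E\|x^{t+1}-z\|^2\le(1-\rho)\,\mathbb E\|x^t-z\|^2+2\gamma\theta\Delta.$$
We have $0<\rho\le\theta\le1$, because $\mu_f\le L_f$ and $\mu_{\mathcal D}\le L_{\mathbf S}^{\max}$. Iterating gives the bound $(1-\rho)^T\|x^0-z\|^2+2\gamma\theta\Delta/\rho$, as claimed. ∎

## C (Stochastic) inexact gradient: proof of Theorem 3

Every value of $f_{\mathbf S}$ is a value of $f$, so $f_{\mathbf S}^{\inf}\ge f^{\inf}$. By Lemma 1(i), the second moment in (11) is thus at most $2D_{A,B}(f_{\mathbf S}(x)-f^{\inf})+C$. After averaging (11) over $\mathbf S$ and using Lemma 1(ii), we can apply Lemma 2 with
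$$F=f_{\mathcal D},\qquad K=L_fL_{\mathcal D},\qquad V(u)=2D_{A,B}(u-f^{\inf})+C.$$
Substituting $V(f_{\mathcal D}(x^0))=2D_{A,B}(\delta^0+\Delta)+C$ gives the claim. ∎

## D Distributed setting

### D.1 Nonconvex analysis: proof of Theorem 4

Apply Lemma 1 at each node. By part (ii), $f_{\mathcal D}$ is $\bar K$-smooth and $g=\frac1M\sum_i\nabla f_{i,\mathbf S_i}(x)$ has mean $\nabla f_{\mathcal D}(x)$. By convexity of the squared norm and part (i),
$$\mathbb E\|g\|^2\le\frac1M\sum_i2\ell_i\big(\mathbb Ef_{i,\mathbf S_i}(x)-f_i^{\inf}\big)\le2\Big(\max_i\ell_i\Big)\Big(f_{\mathcal D}(x)-\frac1M\sum_if_i^{\inf}\Big).$$
Lemma 2 now gives the bound $\delta^0/(\gamma T)+\gamma\bar D(\delta^0+\Delta)$. ∎

### D.2 Counterexample: proof of Proposition 1

Let $v=0$ and $p=R^{-2}$, and let $\xi$ be a Bernoulli($p$) variable. Take
$$f_1(y)=\tfrac R2(y-1)^2,\quad\mathbf S_1=1,\qquad\qquad f_2(y)=\tfrac p2y^2,\quad\mathbf S_2=\xi/p,$$
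with $f_1^{\inf}=f_2^{\inf}=0$. Then $K_1=\ell_1=R$, $K_2=1$ and $\ell_2=R^2$, so $D_{\max}=R^2$. Choose $T=R^2$ and $\gamma=R^{-2}=1/\sqrt{D_{\max}T}$.

The objective is $f_{\mathcal D}(x)=\frac14\big(R(x-1)^2+x^2\big)$. Thus
$$f_{\mathcal D}'(x)=\kappa(x-z),\qquad\text{where }\kappa=\frac{R+1}2,\quad z=\frac R{R+1}.$$
Note that $2\gamma\kappa\le1$ and $\kappa z=R/2$. Put $r^t=\mathbb E\big[f_{\mathcal D}'(x^t)^2\big]$, and start at $x^0=z+\sqrt{R-1}/(4\kappa)$, so that $r^0=(R-1)/16$.

*The right side of (13).* We have $\delta^0=r^0/(2\kappa)<1/16$ and $\Delta\le f_{\mathcal D}(1)=1/4$. Since $\gamma T=\gamma D_{\max}=1$, the right side equals $3\delta^0+\Delta<7/16$.

*The left side of (13).* The averaged gradient at $x$ is
$$\tfrac12\big(R(x-1)+\xi x/p\big)=f_{\mathcal D}'(x)+\tfrac x2(\xi/p-1).$$
Its last term has mean zero and variance $x^2(R^2-1)/4$. Hence $\mathbb Ex^t=z+(1-\gamma\kappa)^t(x^0-z)\ge z$, and so $\mathbb E[(x^t)^2]\ge z^2$. It follows that
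$$
\begin{aligned}
r^{t+1}&=(1-\gamma\kappa)^2r^t+\gamma^2\kappa^2\,\frac{R^2-1}4\,\mathbb E[(x^t)^2]\\
&\ge(1-2\gamma\kappa)\,r^t+\frac{\gamma(R^2-1)}{16}\\
&=(1-2\gamma\kappa)\,r^t+2\gamma\kappa\,r^0.
\end{aligned}
$$
By induction, $r^t\ge r^0=(R-1)/16$ for all $t$. ∎
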